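# Nearest Neighbor Condensing of a Random Sample: The Minimum Consistent Subset Has Order $n^{(d-1)/(d+1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of a labeled sample is *consistent* if the nearest neighbor (1-NN) rule built on it reproduces every training label. We determine the order of the smallest consistent subset when $n$ independent points in $\mathbb R^d$, $d\ge2$, are labeled by a region with $C^2$ boundary. With probability tending to one, it is $n^{(d-1)/(d+1)}$, with no logarithmic factor. This is polynomially smaller than the order $n^{(d-1)/d}$ obtained by keeping the points along the class boundary, and it cannot be improved even if prototypes may be placed anywhere. Although the minimization is NP-hard in the worst case, a polynomial-time algorithm with no tuning parameter attains the optimal order. As a consequence, optimal condensing has test error $O(n^{-2/(d+1)}\log n)$, whereas 1-NN on the whole sample has error of order $n^{-1/d}$.

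## 1 Introduction

The 1-NN rule stores its whole training set, although most of the stored points have no effect on its predictions. Hart (1968) proposed to keep only a consistent subset. How much this can save, and what it costs in accuracy, have been the basic questions about condensing ever since.

One line of research designs heuristics (Gates, 1972; Ritter et al., 1975; Angiulli, 2007). Another treats the problem in the worst case, where finding a minimum consistent subset is NP-hard (Wilfong, 1991) and is also hard to approximate (Gottlieb et al., 2014; see also Chitnis, 2022).

This work studies the minimum consistent subset of a *random* sample. The available size guarantees are stated in terms of geometric parameters of the data. Gottlieb et al. (2014) keep a net whose mesh is the least distance between the classes. Flores-Velazco and Mount (2019) and Flores-Velazco (2020) bound the output of several algorithms by the number of border points or of nearest enemies, and Eppstein (2022) computes the border points efficiently. For a random sample and a smooth class boundary, these bounds are at best of order $n^{(d-1)/d}$, the number of sample points adjacent to the boundary. Statistical work on prototype rules (Xue and Kpotufe, 2018; Györfi and Weiss, 2021; Kerem and Weiss, 2023) allows relabeling and training errors, so it does not bound the size of consistent subsets.

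Our main result is that the true order is $n^{(d-1)/(d+1)}$. It has three implications.

1. The points next to the boundary are not needed. There are exactly consistent subsets that stay a *fixed* distance away from it.
2. Requiring prototypes to be sample points costs only a constant factor.
3. Optimal condensing improves the convergence rate of the test error.

To our knowledge, the order of the minimum consistent subset was not known in this model in any dimension $d\ge2$.

The proof adapts several ideas from other subjects. The exponent and the parabolic scaling are those of random polytopes and convex hull peeling (Bárány, 1992; Calder and Smart, 2020). The central lemma is a strategy-stealing argument for a mean payoff game (Ehrenfeucht and Mycielski, 1979). We use contact points with paraboloids as in the Alexandrov–Bakelman–Pucci method. The final counting step is in the spirit of the unrectifiability of fractal percolation (Buczolich et al., 2021).

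## 2 Size of the Minimum Consistent Subset

### 2.1 Model Setup

Let $\mathcal X=\{X_1,\dots,X_n\}$ be an i.i.d. sample in $\mathbb R^d$, where $d\ge2$ is fixed. The label of $x$ is $\sigma(x)=1$ if $x\in G$, and $\sigma(x)=-1$ otherwise. We make two assumptions.

- **A.1** The set $G$ is nonempty, bounded and open, with $C^2$ boundary $\Sigma$.
- **A.2** The law of $X_1$ has a density $f$ that is continuous and positive on a neighborhood of $\Sigma$.

The set $G$ need not be convex or connected, and $f$ is arbitrary away from $\Sigma$. We call $r(x)=\operatorname{dist}(x,\Sigma)$ the *depth* of $x$. Almost surely, the distances between sample points are all distinct.

A nonempty set $S\subset\mathcal X$ is *consistent* if every sample point has the same label as its nearest neighbor in $S$. Let $k_n$ be the least size of a consistent subset. Let $k_n^{\rm free}$ be the corresponding minimum when prototypes may have arbitrary locations and labels, with ties broken by a fixed order. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

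### 2.2 Exact Order and Deep Consistent Subsets

**Theorem 1.** *Under A.1 and A.2, there are constants $c,C>0$, depending on $d$, $G$ and $f$, such that w.h.p.*
$$c\,n^{\frac{d-1}{d+1}}\le k_n^{\rm free}\le k_n\le C\,n^{\frac{d-1}{d+1}}.$$

The upper bound rests on the following structural result.

**Theorem 2.** *Under A.1 and A.2, for every sufficiently small fixed $\delta>0$, w.h.p. there is a consistent subset all of whose points have depth at least $\delta$.*

The proofs are in the appendix. The next three paragraphs are informal.

**Origin of the exponent.** Prototypes at depth $\delta$, spaced $s$ apart along $\Sigma$, place the decision boundary to within $s^2/\delta$, provided that their depths are accurate to the same order. A box of width $s$ and height $s^2/\delta$ typically contains a sample point when $ns^{d+1}/\delta\asymp1$. This gives $s^{-(d-1)}\asymp n^{(d-1)/(d+1)}$ prototypes.

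**Why exact consistency is difficult.** The same calculation shows that such a rule misclassifies a constant number of training points per prototype. Changing $\delta$ does not reduce this ratio. Adding a misclassified point as a prototype does not help either, because its Voronoi cell would reach far into the other class.

What makes consistency possible is a factor of two. Moving a prototype by $\epsilon$ in the normal direction changes one distance by $\epsilon$. Moving a training point by $\epsilon$ changes its distances to the two classes in opposite directions, so it changes their difference by $2\epsilon$. In the natural units, candidate prototypes are therefore twice as dense as constraints. We compare the problem with a game in which the two play symmetric roles, and show that the denser side wins.

**Comparison with selective subsets.** A subset is *selective* if each sample point is closer to it than to any sample point of the other label (Ritter et al., 1975). Many condensing algorithms enforce this stronger property. The points with an enemy within distance $n^{-1/d}$ already force order $n^{(d-1)/d}$ prototypes. Selectivity therefore costs a factor of at least order $n^{(d-1)/(d(d+1))}$. In the plane, the comparison is $n^{1/2}$ against $n^{1/3}$.

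## 3 Application to Condensing Algorithms

### 3.1 A Peeling Algorithm

The *enemy distance* of a sample point is its distance to the nearest sample point of the other label. Algorithm 1 uses it as a proxy for depth. It needs only the labels and the pairwise distances.

> **Algorithm 1: Condensing by peeling**
>
> For each value $t$ taken by the enemy distance:
>
> 1. Let $S$ be the set of sample points with enemy distance at least $t$.
> 2. While some sample point has a nearest neighbor in $S$ of the wrong label, delete that neighbor from $S$.
> 3. If $S$ is nonempty, scan the sample in order of increasing enemy distance. Collect the nearest neighbor in $S$ of each scanned point, and stop as soon as the collected set is consistent.
>
> **Output:** the smallest collected set.

The output is always consistent. With presorted distances, each value of $t$ takes $O(n^2)$ operations.

**Theorem 3.** *Under A.1 and A.2, w.h.p. the output of Algorithm 1 has at most $Cn^{(d-1)/(d+1)}$ points.*

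By Theorem 1, the algorithm is w.h.p. a constant-factor approximation.

### 3.2 Test Error after Condensing

**Corollary 4.** *Under A.1 and A.2, w.h.p. the 1-NN rule on any minimum consistent subset, or on the output of Algorithm 1, has test error at most $Cn^{-2/(d+1)}\log n$.*

For comparison, the error of 1-NN on a full homogeneous Poisson sample has order $n^{-1/d}$, already for convex $G$ (Heveling and Reitzner, 2009). The exponent $2/(d+1)$ is the minimax exponent for estimating a $C^2$ boundary from randomly placed points (Korostelev and Tsybakov, 1993).

## 4 Conclusion and Discussion

For a random sample with a smooth class boundary, the minimum consistent subset has order $n^{(d-1)/(d+1)}$. A subset of this order can be found in polynomial time, and it predicts better than the full sample.

The result is asymptotic in fixed dimension, and our constants are not explicit. It concerns noiseless labels and a boundary that lies inside the support. It also leaves open whether $k_n/n^{(d-1)/(d+1)}$ converges.

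## Appendix A: Preliminaries

### A.1 Notation and Cited Results

Put $m=d-1$ and
$$s=(\delta/n)^{1/(m+2)},\qquad \beta=\frac{9}{4(m+4)}<\frac12,\qquad L=s^{-\beta},\qquad \ell=sL,\qquad \rho_*=\sqrt{\delta^2+\ell^2}. \tag{1}$$
Thus $L\to\infty$ and $\ell\to0$ polynomially in $n$. We always take $\delta$ small first and then $n$ large.

Constants $c$, $C$ and $O(\cdot)$ may depend on $d,G,f$, but not on $\delta$ or $n$. Constants in $O_\delta(\cdot)$ may also depend on $\delta$. The symbol $o_\delta(1)$ denotes a quantity that is uniformly small when $\delta$ is small and $n$ is large.

Besides textbook facts, we use two published results.

**(F1)** (Bronshtein, 1976, after rescaling.) Fix $C_0$. The convex functions on $[-C_0L,C_0L]^m$ that are bounded by $C_0L^2$ and are $C_0L$-Lipschitz have a $1$-net in the supremum norm of size at most $\exp(CL^m)$.

**(F2)** (Dorronsoro, 1985.) Let $z:\mathbb R^m\to\mathbb R^m$ be $t$-Lipschitz, let $Q_0$ be a dyadic cube, and let $\alpha>0$. Consider the dyadic cubes $Q\subset Q_0$ on which no affine map is uniformly within $\alpha\operatorname{side}(Q)$ of $z$. Their volumes sum to at most $C(m,t,\alpha)|Q_0|$. This supremum form follows from the mean-square form because $z$ is Lipschitz.

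Extend the sample to an infinite i.i.d. sequence. Let $N^-$ and $N^+-N^-$ be independent Poisson variables with means $n-n^{2/3}$ and $2n^{2/3}$, and let $\mathcal X^\pm$ consist of the first $N^\pm$ points. These are Poisson processes, their restrictions to disjoint regions are independent, and w.h.p. $\mathcal X^-\subset\mathcal X\subset\mathcal X^+$.

Let $N(b)$ be the inner unit normal at $b\in\Sigma$. For $x$ near $\Sigma$ we have $(x-b)\cdot N(b)=\sigma(x)r(x)+O(|x-b|^2)$. Hence, for $p=b+\sigma tN(b)$ with $\sigma=\pm1$ and $0\le t\le2\delta$,
$$|x-p|^2=t^2-2\sigma\,\sigma(x)\,t\,r(x)+(1+O(\delta))|x-b|^2. \tag{2}$$

A union bound over a net of $\Sigma$ shows that w.h.p., for every $b\in\Sigma$ and each label, there are sample points $x_1,x_2$ of that label with
$$|x_1-b|\le\ell/4,\qquad r(x_1)\le\ell^2/(4\delta),\qquad |x_2-b|\le C(\log n/n)^{1/d}. \tag{3}$$
Indeed, the expected numbers of such points are at least $cL^{m+2}$ and a large multiple of $\log n$, respectively.

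### A.2 Reduction to a Thin Layer

For a constant $A\ge1$, the *layer* is the set $\{r\le A\ell^2/\delta\}$.

**Lemma 5.** *There is a choice of $A$ for which the following holds on the event (3). Let $S\subset\mathcal X$ have all depths at least $\delta-\ell^2/\delta$. Suppose that every sample point in the layer is within $\rho_*$ of $S$ and is classified correctly by $S$. Then $S$ is consistent. Moreover, every sample point $x$ has a point $p\in S$ of its own label with*
$$|x-p|^2\le(r(x)-\delta)^2+C\ell^2(1+r(x)/\delta). \tag{4}$$

*Proof.* Write $x=b_0+\sigma rN(b_0)$, where $b_0$ is a nearest point of $\Sigma$ and $\sigma=\sigma(x)$. Take $x_1$ of label $\sigma$ as in (3) for $b_0$. Its nearest neighbor in $S$ is $p=b+\sigma tN(b)$ with $|t-\delta|\le\ell^2/\delta$. By (2), $|b-b_0|\le C\ell$.

Thus $x-p=\sigma(r-t)N(b_0)+w$, where $|w|\le C\ell$ and $|w\cdot N(b_0)|\le C\ell^2$. This gives (4), with $C$ independent of $A$.

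Every point of $S$ with the other label is at distance at least $r+\delta-\ell^2/\delta$ from $x$. The square of this exceeds the right side of (4) by at least $4r\delta-C'\ell^2(1+r/\delta)$. For large $A$, this is positive outside the layer. ∎

### A.3 A Symmetry Lemma

Put
$$\lambda=2^{-1/m},\qquad \kappa=(1-\lambda)/8\le1/16,\qquad \theta=\kappa^2/20.$$
Let $\Pi_0,\dots,\Pi_3$, indexed modulo 4, be finite subsets of the box
$$\mathbb B_M=\{(y,h)\in\mathbb R^m\times\mathbb R:\ |y|\le M,\ 0\le h\le M^2\}.$$
An *even $\epsilon_0$-certificate* is a real function $v$ on $\Pi_0\cup\Pi_2$ with the following properties.

- **(a)** $v(x)\le-\kappa|y|^2$ for every $x=(y,h)$.
- **(b)** Some $x=(y,h)$ has $v(x)\ge-\theta M^2$ and $h\le\theta M^2$.
- **(c)** Let $i$ be even, $x=(y,h)\in\Pi_i$ and $(a,e)\in\Pi_{i+1}$. If $v(x)-|y-a|^2-e\ge-\kappa M^2/2$, then some $x'=(y',h')\in\Pi_{i+2}$ satisfies
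$$v(x')-|y'-a|^2-h'\ \ge\ v(x)-|y-a|^2-e-\epsilon_0.$$

An *odd* certificate is defined by shifting all indices by one.

**Lemma 6.** *Fix $M$ and $\nu_{\max}$. There is $\epsilon_0>0$ such that, if the $\Pi_i$ are independent Poisson processes with a common constant intensity at most $\nu_{\max}$, then an even $\epsilon_0$-certificate exists with probability at most $0.6$.*

*Proof.* Even and odd certificates are equally likely to exist. It therefore suffices to show that both exist with probability at most $0.2$.

Suppose that both exist, and denote both by $v$. Let $N$ be the total number of points, and suppose that $N^2\epsilon_0\le\kappa M^2/4$.

One of the two points given by (b) has even index and the other has odd index. We may thus name them $x_0,x_1$ so that $x_0\in\Pi_j$ and $x_1\in\Pi_{j+1}$ for some $j$. For a sequence $x_i=(y_i,h_i)\in\Pi_{j+i}$, put
$$c_i=|y_i-y_{i+1}|^2+h_{i+1},\qquad \Psi_i=v(x_i)+v(x_{i+1})-c_i.$$
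By (a) and (b), $\Psi_0\ge-(3\theta+4\theta/\kappa)M^2\ge-\kappa M^2/4$.

Since $v\le0$, property (c) applies whenever $\Psi_i\ge-\kappa M^2/2$. It yields $x_{i+2}$ with
$$v(x_{i+2})-c_{i+1}\ge v(x_i)-c_i-\epsilon_0,$$
that is, $\Psi_{i+1}\ge\Psi_i-\epsilon_0$. So the sequence continues for $N^2$ steps, and some pair $(x_i,x_{i+1})$ repeats. The resulting cycle has length divisible by four.

Sum the last display around the cycle, first over even $i$ and then over odd $i$. In each sum the values of $v$ cancel. Together the two sums give
$$\Big|\sum_{i\in\text{cycle}}(-1)^ic_i\Big|\le N^2\epsilon_0.$$
A given point's height always enters this alternating sum with the same sign. The sum is therefore almost surely nonzero, for each of the finitely many cycles of length at most $N^2$.

It follows that the probability of such a cycle, or of $N^2\epsilon_0>\kappa M^2/4$, tends to zero with $\epsilon_0$. Both events are increasing in the point sets, so the convergence is uniform over intensities at most $\nu_{\max}$. ∎

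## Appendix B: Proof of Theorem 2

We prove that w.h.p. there is a set $S_0$, with all depths at least $\delta$, that satisfies the hypotheses of Lemma 5. There are five steps.

- *Step 1:* Replace the depths of candidate prototypes by offsets. Failure then produces an obstruction.
- *Step 2:* Write the obstruction in flat coordinates.
- *Step 3:* Show that it has a positive density of contact points with paraboloids.
- *Step 4:* Show that each contact point forces, at each of several scales, a local event of probability at most $3/4$.
- *Step 5:* Show that these events cannot all occur.

### Step 1: From depths to offsets

Let $\mathcal C$ be the set of points of $\mathcal X^+$ in the layer. We call them *constraints*.

Put $\tau=(A+1)\ell^2/\delta$. The points $b+\sigma tN(b)$ of $\mathcal X^-$ with $t\in[\delta,\delta+\tau]$ form a Poisson process in the coordinates $(\sigma,b,t)$, independent of $\mathcal C$. Thin it so that its intensity becomes the minimum over $t$, which is $nf(b)(1+o_\delta(1))$. Write the remaining points as $p_j(\delta+\zeta_j)$, where
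$$p_j(t)=b_j+\sigma_jtN(b_j).$$
We call $p_j$ a *ray*. Given the rays, the $\zeta_j$ are independent and uniform on $[0,\tau]$.

For $x\in\mathcal C$, the function $t\mapsto|x-p_j(t)|\wedge\rho_*$ is nondecreasing on $[\delta,2\delta]$. Indeed, if it is ever less than $\rho_*$, then $|x-b_j|\le4\delta$, so $|(x-b_j)\cdot N(b_j)|\le r(x)+C\delta^2<\delta$. The function equals $\rho_*$ for $t\ge\delta+\tau$, since $|x-p_j(t)|\ge t-r(x)$.

For radii $\rho:\mathcal C\to[0,\rho_*]$, define
$$g_j(\rho)=\min\{t\ge\delta:\ |x-p_j(t)|\ge\rho(x)\text{ for all }x\in\mathcal C\text{ of label }-\sigma_j\}.$$
This lies in $[\delta,\delta+\tau]$, is nondecreasing in $\rho$, and does not depend on the $\zeta$'s. For $x$ of label $\sigma_j$, say that ray $j$ *serves* $x$

- in the *actual* sense if $\delta+\zeta_j\ge g_j(\rho)$ and $|x-p_j(\delta+\zeta_j)|\le\rho(x)$;
- in the *offset* sense if $|x-p_j(g_j(\rho)+\zeta_j)|\le\rho(x)$.

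Assign one of the two senses to each ray. Call the system *solvable* if there are radii $\rho<\rho_*$ for which every constraint is served.

Suppose that the system in which all rays have the actual sense is solvable, and let $S_0$ be the set of serving points. Each constraint $x$ has a point of $S_0$ of its own label within $\rho(x)$, and no point of the other label strictly within $\rho(x)$. Since there are no ties, $S_0$ is the set we want.

**Claim.** *Changing one ray from the offset sense to the actual sense does not decrease the probability of solvability.*

Condition on everything except $\zeta_j$. If the system is solvable without ray $j$, both probabilities equal one. Otherwise, suppose that it is solvable in the offset sense at $\zeta_j=\zeta$, with radii $\rho$. Ray $j$ then serves some constraint, so $g_j(\rho)+\zeta<\delta+\tau$. By monotonicity along the ray, the same radii work in the actual sense whenever
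$$\delta+\zeta_j\in[g_j(\rho),\,g_j(\rho)+\zeta].$$
The set of successful actual values thus has length at least the supremum of the successful offset values. This proves the claim.

It remains to treat the system in which all rays have the offset sense. The map
$$\rho\mapsto\Big(x\mapsto\rho_*\wedge\min_{j:\,\sigma_j=\sigma(x)}|x-p_j(g_j(\rho)+\zeta_j)|\Big)$$
is monotone on $[0,\rho_*]^{\mathcal C}$, so it has a fixed point by the Knaster–Tarski theorem. If the system is not solvable, the fixed point satisfies
$$\rho(x)\le|x-p_j(g_j(\rho)+\zeta_j)|\ \text{ whenever }\sigma(x)=\sigma_j,\qquad \rho(x_0)=\rho_*\ \text{ for some }x_0\in\mathcal C. \tag{5}$$
Call such a $\rho$ an *obstruction*. We show that w.h.p. there is none.

### Step 2: Flat coordinates

Fix an $\ell/200$-net of $\Sigma$ with $O(\ell^{-m})$ points. The *patch* of a net point $o$ consists of the constraints $x$ and the rays $j$ with $x,b_j\in B(o,3\ell)$.

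Take coordinates in which $o=0$ and $N(o)$ is the last basis vector. Write $\bar x$ for the first $m$ coordinates of $x$, and write $\Sigma$ locally as $x_d=F(\bar x)$. For a constraint $x$ and a ray $j$, put
$$y=\frac{\bar x}{s},\qquad h=\frac{4\delta r(x)}{s^2},\qquad a=\frac{\overline{p_j(\delta)}}{s},\qquad e=\frac{2\delta(1+\ell)\zeta_j}{s^2}.$$
Also put $\varphi(y)=2\delta F(sy)/s^2$. Then $\nabla\varphi(0)=0$ and $\|\nabla^2\varphi\|\le C\delta$.

Let $\nu=f(o)/4$. On $B(0,2L)\times[0,L^2]$ we have four independent Poisson processes:

- the constraints $(y,h)$ of each label, with intensity $\nu(1+o_\delta(1))$;
- the rays $(a,e)$ of each label, with intensity $2\nu(1+o_\delta(1))$.

For constraints of opposite labels in the patch, define
$$D(x,x')=h+h'+|y-y'|^2,\qquad \gamma(x)=\min_{x'}D(x,x').$$
Over all patches, the expected number of pairs with $D\le g$ is $O(s^{-m}g^{2+m/2})$. Hence w.h.p., in every patch,
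$$\gamma(x)\ge s^{2m/(m+4)}/\log n\quad\text{for all }x. \tag{6}$$

Given an obstruction, choose a patch with $|x_0-o|\le\ell/100$, and put
$$u(x)=(\rho(x)^2-\rho_*^2)/s^2.$$
Then $u\le0$ and $u(x_0)=0$. Call a constraint and a ray of the same label $\sigma$ *admissible* if
$$|y|,|a|\le L/5,\qquad u(x)\ge-L^2/4,\qquad e\le L^2/4.$$

We claim that for every admissible pair there is a constraint $x'$ of label $-\sigma$ in the patch with
$$u(x)+\tfrac h2+\sigma\varphi(y)-|y-a|^2-e\ \le\ u(x')-\tfrac{h'}2+\sigma\varphi(y')-|y'-a|^2+\epsilon_nD(x,x'), \tag{7}$$
where $\epsilon_n\to0$ is deterministic.

To prove this, put $p=p_j(g_j(\rho))$ and $\Phi_x=(\rho(x)^2-|x-p|^2)/s^2$. On $[\delta,\delta+2\tau]$, the derivative of $|x-p_j(t)|^2$ is $2\delta+O_\delta(\ell^2)\le2\delta(1+\ell)$. So (5) gives $\Phi_x\le e$.

If $g_j(\rho)=\delta$, then (2) gives
$$\Phi_x\ge u(x)+L^2-(1+O(\delta))|x-b_j|^2/s^2\ge L^2/2,$$
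which contradicts $e\le L^2/4$. Thus $g_j(\rho)>\delta$, and some $x'$ of label $-\sigma$ has $\Phi_{x'}=0$. By (2), $|x'-b_j|\le2\ell$, so $x'$ is in the patch. We have $\Phi_x-\Phi_{x'}\le e$.

Now use the estimates
$$\bar p=sa+O_\delta(\ell^3),\qquad p_d=\sigma\delta+O_\delta(\ell^2),\qquad |F(\bar x)-F(\bar x')|\le C\ell s|y-y'|,$$
$$x_d=F(\bar x)+\sigma(x)r(x)(1+O(\ell^2))=O_\delta(\ell^2),$$
and the same estimate for $x'_d$. Substituting them into $|x'-p|^2-|x-p|^2=(2p-x-x')\cdot(x-x')$ gives (7), with the error term
$$O_\delta\big(s^{2-3\beta}|y-y'|+\ell^2(h+h')\big).$$
Since $|y-y'|\le\sqrt D$ and $2-3\beta>m/(m+4)$, (6) shows that this error is $o(1)D$.

### Step 3: Contact points have positive density

For $z\in Z=B(0,L/100)$, a *leader* for $z$ is a constraint of the patch that maximizes $u(x)-\kappa|y-z|^2$. We then call $(y,z)$ a *contact pair*. Comparison with $x_0$ gives $|y-z|\le L/50$ and $u(x)\ge-\kappa(L/50)^2$. For every $x'$ in the patch,
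$$u(x')\le u(x)+2\kappa(y-z)\cdot(y'-y)+\kappa|y'-y|^2. \tag{8}$$

Define
$$a^\sigma(y,z)=(1-\kappa)y+\kappa z-\tfrac\sigma2\nabla\varphi(y).$$
Let $x$ be a leader of label $\sigma$, and let $(a,e)$ be a ray admissible with it. Combining (7), (8) and Taylor's formula for $\varphi$, we get
$$e\ge\tfrac{h+h'}2+(1-\kappa-C\delta)|y-y'|^2-2|a-a^\sigma(y,z)|\,|y-y'|-\epsilon_nD.$$
Since $\kappa+C\delta\le1/4$, this implies
$$e\ge\gamma(x)/3-4|a-a^\sigma(y,z)|^2. \tag{9}$$

Any two contact pairs satisfy $(y-y')\cdot(z-z')\ge0$. For small $\delta$, it follows that
$$|a^\sigma(y,z)-a^\sigma(y',z')|\ge\tfrac12\max(|y-y'|,\ \kappa|z-z'|). \tag{10}$$

Let $T_x$ be the convex set of those $z\in Z$ for which $x$ is a leader. Let $A_x=a^{\sigma(x)}(y,T_x)$, which is a translate of $\kappa T_x$ inside $B(0,L/10)$. By (10), the sets $A_x$ of a given label are disjoint. Also,
$$\sum_x|A_x|=\kappa^m|Z|=:c_0L^m.$$
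We next show that most of this volume lies in sets $A_x$ of controlled size.

*Exposed points.* Put $\chi=1/20$, $S_i=H2^{(1+\chi)i}$ and $R_i=(C_1S_i)^m$. Here $C_1$ is a large dimensional constant, and $H\ge1$ is chosen below. Call $a\in B(0,L/10)$ *exposed* if, for the rays of one of the two labels, either

1. there is no ray in $B(a,1)\times[0,H]$; or
2. for some integer $i\ge0$, there is a convex set $V\subset B(a,R_i)\cap B(0,L/5)$ with $|V|\ge S_i$ and no ray in $V\times[0,2^{-i}/7]$.

By John's theorem, such a $V$ contains a simplex of volume at least $cS_i$ with vertices on a grid of mesh $cR_i^{1-m}$. There are at most $R_i^C$ such simplices. Therefore
$$\mathbb P(a\text{ is exposed})\le2e^{-cH}+2\sum_{i\ge0}R_i^C\exp(-cH2^{\chi i}),$$
which tends to zero as $H\to\infty$.

By the same bound, w.h.p. no event with $2^{\chi i}>\log^2n$ occurs anywhere in any patch. The remaining events depend only on rays within polylogarithmic distance of $a$. Split the ball into cubes of that size, and apply Hoeffding's inequality to each of a bounded number of independent families of cubes. For a large constant $H$, this shows that w.h.p. the exposed set has volume at most $c_0L^m/4$ in every patch.

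Suppose that $A_x$ contains an unexposed point $a$. By (9), $h\le\gamma(x)\le3(H+4)$. Choose $i\ge0$ with $2^{-i}\le\gamma(x)\wedge1<2^{1-i}$. Again by (9), the $2^{-i/2}/5$-neighborhood of $A_x$ contains no ray of label $\sigma(x)$ with $e\le2^{-i}/7$.

If $A_x$ were not contained in $B(a,R_i/2)$, this neighborhood would contain a convex tube in $B(a,R_i)$ of volume at least $cR_i2^{-i(m-1)/2}\ge S_i$. Then $a$ would be exposed. So $A_x\subset B(a,R_i/2)$, and, again because $a$ is unexposed,
$$|A_x|<S_i\le C(\gamma(x)\wedge1)^{-(1+\chi)}.$$

*Counting occupied cubes.* For a unit lattice cube $Q$ meeting $B(0,L)$, put
$$W_Q=\sum_{x:\ y\in Q,\ h\le3(H+4)}(\gamma(x)\wedge1)^{-(1+\chi)}.$$
Call $Q$ *occupied* if it contains the coordinate $y$ of a leader. The sets $A_x$ that are entirely exposed have total volume at most $c_0L^m/2$. Hence
$$\sum_{Q\text{ occupied}}W_Q\ge cL^m.$$

The number of terms in $W_Q$ is Poisson with bounded mean. The probability that one of them has $\gamma\le g$ is $O(g^{2+m/2})$. It follows that $\mathbb EW_Q^{1+\chi}\le C$.

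By (6) and the inequality $2(1+\chi)^2<9/4$, w.h.p. every $W_Q^{1+\chi}$ is at most $L^mn^{-c}$. These variables have bounded range of dependence. Truncating them at that level and applying Bernstein's inequality gives $\sum_QW_Q^{1+\chi}\le CL^m$ in every patch, w.h.p.

Hölder's inequality now shows that **at least $cL^m$ unit cubes are occupied**.

*A Lipschitz selection.* Choose $cL^m$ contact pairs whose $y$-coordinates are at mutual distances at least one. Put
$$\psi^*(z)=\max_x\Big[y\cdot z+\frac{u(x)}{2\kappa}-\frac{|y|^2}2\Big],\qquad \psi(y)=\sup_{z\in Z}\,[y\cdot z-\psi^*(z)].$$
Every contact pair has $z\in\partial\psi(y)$. The function $\psi$ is convex and $L$-Lipschitz, so its distributional Laplacian is a measure with $\Delta\psi(B(0,2L))\le CL^m$.

Every convex function satisfies
$$\operatorname{diam}\partial\psi(B(y,R))\le CR^{1-m}\Delta\psi(B(y,8R)).$$
To see this, subtract a supporting plane at $y$. The spherical mean at radius $8R$ is then at least twice the mean at radius $4R$, and their difference is at most $CR^{2-m}\Delta\psi(B(y,8R))$. The mean at radius $4R$ controls the supremum on $B(y,2R)$, and hence the slopes on $B(y,R)$.

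By the Vitali covering lemma, at most $CL^m/t$ of the chosen points have $\Delta\psi(B(y,R))>tR^m$ for some $R\in[1,L]$. Discard these points, with $t$ a large constant. On the remaining set $\mathcal Y$, the map $y\mapsto z$ is Lipschitz, and we extend it to $\mathbb R^m$.

We have shown that w.h.p. every obstruction yields a patch, a $1$-separated set $\mathcal Y$, and a map $z(\cdot)$ such that
$$|\mathcal Y|\ge c_1L^m,\qquad z(\cdot)\text{ is }C_2\text{-Lipschitz},\qquad (y,z(y))\text{ is a contact pair for all }y\in\mathcal Y. \tag{11}$$
The constants $c_1$ and $C_2$ do not depend on $\delta$.

### Step 4: A contact pair forces a local event

Fix a scale $M$ and points $\hat y,\hat z\in B(0,L/20)$. Transform constraints and rays by
$$(y,h)\mapsto\Big(y-\hat y,\ \frac h\lambda\Big),\qquad (a,e)\mapsto\Big(\frac{a-a^\sigma(\hat y,\hat z)}\lambda,\ \frac e\lambda\Big),$$
where $\sigma$ is the label of the ray. Let $\Pi_0,\Pi_1,\Pi_2,\Pi_3$ be the images in $\mathbb B_M$ of the positive constraints, positive rays, negative constraints and negative rays, respectively.

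Because $2\lambda^m=1$, **all four processes have intensity $\lambda\nu(1+o_\delta(1))$**. This is where the factor of two is used.

Let $\eta>0$ be a small constant. Say that there is a *hole* if, for some $|y|\le M$, one of $\Pi_1,\Pi_3$ has no point with $|a-y|\le\eta M$ and $e\le\eta^2M^2$. Let $\mathcal E_M(\hat y,\hat z)$ be the event that there is a hole or an even $\epsilon_0$-certificate, with $\epsilon_0=\epsilon_0(M)$ from Lemma 6.

For $M$ at least some constant $M_0$, a hole has probability at most $0.1$. For fixed $M$, the four processes are within $o_\delta(1)$ in total variation of those in Lemma 6. Hence, for each $M\ge M_0$, all sufficiently small $\delta$ and all large $n$,
$$\mathbb P(\mathcal E_M(\hat y,\hat z))\le3/4. \tag{12}$$

**Claim.** *If a contact pair $(y_*,z_*)$ has $|y_*-\hat y|\le\eta M$ and $|z_*-\hat z|\le\eta M$, then $\mathcal E_M(\hat y,\hat z)$ occurs, provided that $\delta$ is small in terms of $M$ and $n$ is large.*

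Assume that there is no hole, and let $x_*$ be the leader. In the original patch coordinates, define
$$w(x)=\lambda^{-1}\big[u(x)-u(x_*)-2\kappa(\hat y-\hat z)\cdot(y-y_*)-(1-\lambda)|y-\hat y|^2\big].$$
For the rest of this step, $y,h,a,e$ denote the transformed coordinates. From (8) and $1-\lambda=8\kappa$,
$$w(x)\le2\eta^2M^2-6\kappa|y|^2\ \text{ for all }x\text{ in the patch},\qquad w(x_*)\ge-\eta^2M^2. \tag{13}$$

In (7), expand $\varphi$ at $\hat y$. The linear terms cancel by the definition of $a^\sigma$. Then use the identity
$$|y-\lambda a|^2=(1-\lambda)|y|^2+\lambda|y-a|^2-\lambda(1-\lambda)|a|^2.$$
For an admissible pair in the box, we obtain
$$w(x)+\tfrac h2-|y-a|^2-e\ \le\ w(x')-\tfrac{h'}2-|y'-a|^2+\epsilon\,(M^2+|y'|^2+h'), \tag{14}$$
where $\epsilon=C(\delta+\epsilon_n)$. We take $\epsilon\le\min(\eta^2,\kappa,\epsilon_0/(3M^2))$.

A pair in the box is admissible whenever $w(x)\ge-2M^2$, since then $u(x)\ge u(x_*)-O(LM)$. This covers every use of (14) below. By (13), the right side of (14) is at most
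$$3\eta^2M^2-5\kappa|y'|^2-|y'-a|^2-h'/3. \tag{15}$$
We check that $v=w+h/2-6\eta^2M^2$ is a certificate.

**(a)** We may assume $w(x)\ge-2M^2$, since otherwise the bound is immediate. Choose a ray of the same label with $|a-y|\le\eta M$ and $e\le\eta^2M^2$. We have
$$5\kappa|y'|^2+|y'-a|^2\ge2\kappa|a|^2\ge\kappa|y|^2-\eta^2M^2.$$
So (14) and (15) give $v(x)\le-\kappa|y|^2$.

**(b)** Apply (9) to $x_*$ and a ray with $|a|\le\eta M$ and $e\le\eta^2M^2$. This gives $h_*\le C\eta^2M^2$. In particular, $x_*$ is in the box. By (13), $v(x_*)\ge-7\eta^2M^2$. Thus (b) holds for small $\eta$.

**(c)** If $v(x)-|y-a|^2-e\ge-\kappa M^2/2$, then (14) and (15) give $5\kappa|y'|^2+h'/3\le\kappa M^2/2$. So $x'$ is in the box, and the error term in (14) is at most $3\epsilon M^2\le\epsilon_0$. Inequality (14) then implies (c).

This proves the claim.

### Step 5: The local events cannot all occur

Take $M_0$ to be a power of two. Let $K$ be a large power of two, and put $\Lambda_j=M_0K^{2j}$ for $0\le j\le J$. Suppose that (11) holds. For $j\ge1$, call a dyadic cube of side $\Lambda_j$

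- *full* if each of its dyadic subcubes of side $\Lambda_{j-1}$ meets $\mathcal Y$;
- *flat* if $z(\cdot)$ is within $\eta\Lambda_j/(4K)$ of an affine map on it.

Let $V_j$ be the total volume of the cubes of side $\Lambda_j$ that meet $\mathcal Y$. Then
$$c_2L^m\le V_0\le\dots\le V_J\le CL^m,$$
where $c_2$ depends only on $c_1$ and $m$.

The cubes of side $\Lambda_j$ that meet $\mathcal Y$ but are not full have volume at most $K^{2m}(V_j-V_{j-1})$. Summed over $j$, this is at most $CK^{2m}L^m$. By (F2), the cubes that meet $\mathcal Y$ but are not flat have volume at most $C(K)L^m$, also summed over $j$. Choose $J=J(K)$ large. Then for some $j\le J$, the cubes that are both full and flat have volume at least $c_2L^m/2$.

Put $M=\Lambda_j/K$ and $P=(L/\Lambda_j)^m$. In every full and flat cube, take a fixed grid of $\lfloor K/10\rfloor^m$ points $\hat y$, at least $10M$ apart and at least $5M$ from the faces. Round the affine approximation so that it stays within $\eta M/2$ of $z(\cdot)$, by rounding its values at one corner and the $m$ adjacent corners to a lattice of mesh $c\eta M$. Let $\hat z$ be the value of the rounded map at $\hat y$.

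By fullness, some $y\in\mathcal Y$ lies within $\sqrt m\,M/K$ of $\hat y$. For large $K$, the contact pair $(y,z(y))$ is then within $\eta M$ of $(\hat y,\hat z)$ in both coordinates. By Step 4, all the events $\mathcal E_M(\hat y,\hat z)$ occur. There are at least $cK^mP$ of them. By (10), they depend on pairwise disjoint regions of each of the four Poisson processes.

We now count the families of events that can arise, for a given patch and a given $j$.

- There are at most $2^{CP}$ choices of the set of cubes.
- Round $z(\cdot)$ to mesh $\Lambda_j$ at the corners of all cubes meeting $[-L,L]^m$. Following a spanning tree of these corners, the Lipschitz bound leaves at most $(CL)^mC^P$ possibilities.
- Given these values, each rounded affine map has at most $(CK)^{m(m+1)}$ possibilities.

For a fixed family with disjoint regions, the events are independent. By (12), the probability that some such family occurs is at most
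$$(CL)^m\exp(CP\log K)\,(3/4)^{cK^mP}.$$
The constants here do not depend on $K$, $J$ or $\delta$.

Choose $K$ so that this is at most $(CL)^me^{-P}$. Then choose $J$. Finally, take $\delta$ small enough for Step 4 to apply at the finitely many scales $\Lambda_j/K$. Since $P$ grows polynomially in $n$, a union bound over $j$ and over the patches shows that w.h.p. there is no obstruction.

Step 1 and Lemma 5 complete the proof. ∎

## Appendix C: Proofs of the Size and Error Bounds

### C.1 Theorem 3 and the Upper Bound in Theorem 1

Fix $\delta$ and $S_0$ as in Appendix B. Consider the round of Algorithm 1 that starts from the points with enemy distance at least $\delta$.

*Step 1: The peeled set.* The starting set contains $S_0$, because enemy distance is at least depth. By (2) and (3), a point of depth less than $\delta-\ell^2/\delta$ has enemy distance less than $\delta$. So every starting point has depth at least $\delta-\ell^2/\delta$.

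No point of $S_0$ is ever deleted. Indeed, if such a point is the nearest neighbor of $x$ in the current set, then it is also the nearest neighbor of $x$ in $S_0$, and so it has the label of $x$. Peeling therefore ends with a consistent set $S_1\supset S_0$.

*Step 2: The collected set.* Put $r_0=A\ell^2/\delta+C(\log n/n)^{1/d}$. By (3), every sample point in the layer has enemy distance at most $r_0$. Once all these points have been scanned, the collected set satisfies the hypotheses of Lemma 5, and the scan stops.

The collected set is thus contained in the set $R$ of nearest neighbors in $S_1$ of sample points of depth at most $r_0$. Note that $r_0\le\ell$ and $r_0L^2\to0$, because $\beta<1/2$.

*Step 3: The points of $R$ are nearly in convex position.* Let $x$ have depth at most $r_0$, and let $p=b+\sigma tN(b)$ be its nearest neighbor in $S_1$. By (4), the lower bound on depths, and (2),
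$$|t-\delta|\le C\ell^2/\delta,\qquad |x-b|\le C\ell.$$

Fix a net point $o$ and a label $\sigma$. Let $R_o$ be the set of points $p$ obtained from such points $x\in B(o,\ell)$ of label $\sigma$, and choose one such $x=x_p$ for each $p$. In the coordinates at $o$, put
$$a_p=\bar p/s,\qquad y_p=\bar x_p/s,\qquad w_p=(|p|^2-\delta^2)/s^2.$$
Then $|a_p|,|y_p|\le CL$ and $|w_p|\le CL^2$.

For $p,q\in R_o$, we have $(x_p)_d\,(p_d-q_d)=O_\delta(r_0\ell^2)=o(s^2)$. The inequality $|x_p-p|\le|x_p-q|$ therefore gives
$$w_q\ge w_p+2y_p\cdot(a_q-a_p)-1.$$
Consequently, the convex function $\psi(a)=\max_{p\in R_o}[w_p+2y_p\cdot(a-a_p)]$ satisfies $|w_q-\psi(a_q)|\le1$ for all $q\in R_o$.

*Step 4: Counting.* By (F1), $\psi$ is within one of a function $\psi_0$ from a fixed family of size $\exp(CL^m)$. For a fixed $\psi_0$, consider the points with $|a|\le CL$, last coordinate near $\sigma\delta$, and $|w-\psi_0(a)|\le2$. The expected number of sample points in this region is at most $Cn\ell^ms^2/\delta=CL^m$.

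A Chernoff bound and a union bound give $|R_o|\le C'L^m$ for all $o$ and both labels, w.h.p. Hence
$$|R|\le C\ell^{-m}L^m=Cs^{-m}=O_\delta\big(n^{(d-1)/(d+1)}\big).\qquad∎$$

### C.2 The Lower Bound in Theorem 1

In this subsection, put $s=n^{-1/(d+1)}$ and $T=s^{-m}$. It suffices to consider rules that classify $\mathcal X^-$ correctly.

*Step 1: A convex piece of the boundary.* At a point of $\Sigma$ farthest from the origin, all principal curvatures are positive. In suitable coordinates near that point, $G=\{x_d>F(\bar x)\}$ with $\nabla^2F\succeq cI$.

Rescale by $y=\bar x/s$ and $t=x_d/s^2$, and restrict to $|y|\le c/s$. In the region considered, $\mathcal X^-$ has intensity bounded above and below. The function
$$q(y,t)=F(sy)/s^2-t$$
is convex, is uniformly strongly convex in $y$, and is negative exactly on $G$. The *shell* $\{0<q\le1\}$ contains at least $cT$ points w.h.p.

Put $j=md+d+2$. Call a set of $j$ shell points *pure* if its convex hull contains no point of $\mathcal X^-\cap G$.

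*Step 2: There are $O(T)$ pure sets.* The expected number of $j$-sets whose diameter in $y$ is at most a constant is $O(T)$.

Now consider the sets whose diameter in $y$ lies in $(D,2D]$, where $D$ exceeds a large constant. In such a set, choose $d+1$ points that span a simplex $\Delta$ of maximal volume $v$. All $j$ points lie in the dilate $\Delta^*$ of $\Delta$ by the factor $d+2$ about its centroid. So $\Delta$ has an edge whose length in $y$ is at least $cD$.

At the midpoint of that edge, $q\le1-cD^2\le-3$, while $q\le1$ on all of $\Delta$. By convexity, the copy of $\Delta$ shrunk by one half about that midpoint lies in $G$. It is empty with probability at most $e^{-cv}$.

On any line parallel to the same edge, strong convexity shows that the shell has length $O(1)$, measured in $y$. The volume of a convex body is at least $1/d$ times the product of the length of a chord and the area of the projection along that chord. Hence the part of $\Delta^*$ in the shell has volume at most $Cv/D$.

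By the Mecke formula, the expected number of pure sets in this range is at most
$$CT\,D^{md}\sup_{v>0}\,(Cv/D)^{j-d-1}e^{-cv}\le CT/D.$$
Sum this over dyadic $D$. The pure sets of diameter greater than $\log n$ have expected number $o(T)$. The number of the others has mean $O(T)$ and variance $O(T\log^Cn)$, because they are determined locally. So w.h.p. there are at most $CT$ pure sets.

*Step 3: Counting cells.* Suppose that a rule with $k$ arbitrary prototypes classifies $\mathcal X^-$ correctly. Let $n_i$ be the number of shell points in its $i$th cell. Cells are convex, so any $j$ shell points in one cell form a pure set. Therefore
$$\sum_in_i\ge cT,\qquad \sum_i\binom{n_i}j\le CT.$$
For a large constant $n_0$, the cells with $n_i>n_0$ contain at most $cT/2$ shell points in total. It follows that $k\ge cT/(2n_0)$. ∎

### C.3 Corollary 4

We use the compression argument of Littlestone and Warmuth (1986). Let $k=\lceil Cn^{(d-1)/(d+1)}\rceil$, with $C$ from Theorem 3.

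Fix a set of at most $k$ indices, and condition on the corresponding sample points. If their 1-NN rule has test error greater than $\epsilon$, then it classifies all remaining points correctly with probability at most $e^{-\epsilon(n-k)}$.

There are at most $n^k$ nonempty index sets of this size. Taking $\epsilon=4k\log n/n$ shows that w.h.p. every consistent subset with at most $k$ points has test error at most $\epsilon$. By Theorem 3, this covers the output of Algorithm 1 and every minimum consistent subset. ∎
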